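# Software Benchmarking without Additive Noise

Claude

*Autonomous unpublished manuscript*

### Optimal Designs for Nonlinear Stateful Environments

**Abstract.** Randomized benchmarking is known to find the faster program on a stateful machine if the hidden state shifts or rescales all run times alike. A machine whose speed changes during a run breaks this assumption. We determine the cost of doing without it. In our model, two programs make bounded i.i.d. demands on $d$ resources. The measured time is an unknown increasing function of the total demand, with slopes in a fixed positive range, which an adaptive adversary chooses before each measurement. Its slopes differ from constants by at most $\eta$, and one program has a mean demand that is cheaper by $\omega$ at all prices in the slope range. When $\omega$ is small relative to $\eta$, no experiment that times bare single runs can identify that program. Batching runs or padding them with filler work makes the problem solvable. For fixed $d$ and slope range, the minimax budget at confidence $\gamma$ is of order $\omega^{-2}(1+\eta/\omega)^\nu\ln\frac1{1-\gamma}$, and we find $\nu\in\{0,1,2,3\}$ for each combination of these tools. With one resource, $\nu=0$ is attainable: random padding and a deadline turn the measurements into exactly i.i.d. coin flips whose bias is proportional to the difference in mean demand.

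## 1 Introduction

A benchmark should tell us about programs, but it also measures the machine. Melis (2026) showed how to separate the two without modelling the machine's dynamics. If programs are called in random order, the effect of an arbitrarily evolving hidden state cancels from the difference of their average run times, and a gap of size $\omega$ is detected in $O(\omega^{-2})$ runs. The argument needs the state to add the same amount to every program's run time, or to its logarithm. That work argues that some such *ceteris paribus* assumption is unavoidable, and it leaves open when departures from additivity matter.

Such departures are common. A frequency boost expires part-way through a run, so long runs suffer disproportionately. Contention for the disk hurts one program more than another. In both cases, the mean difference in run time depends on the state.

We assume instead that the state acts on a workload through the *resources that it demands*, and we allow this action to be nonlinear and to change adversarially between measurements. Within this model, we make three contributions:

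1. We locate, up to constants, the effect size below which timing bare single runs fails for every schedule and every estimator (Section 4).
2. We give a design for one resource whose output has an exactly known distribution under a crude envelope condition. A variant needs no calibration and controls wrong decisions under monotonicity alone (Section 5).
3. We determine the minimax budget, up to constants, for batching, padding and their combination, with one resource and with several (Sections 4, 6 and 7).

## 2 Conventions

We write $|x|$ for the $\ell_1$ norm, to which all Lipschitz constants refer, and $\mathbf 1$ for the all-ones vector. Vector inequalities are coordinatewise, and $x_+=\max(x,0)$. A *sign* is a uniform random element of $\{-1,1\}$.

The Hellinger distance is defined by $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$. Applied to random variables, it refers to their laws. We use that $H$ is a metric and that $H^2$ is jointly convex.

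The number of resources $d\ge1$ and the slope bound $\kappa>1$ are fixed. The positive constants $c$ and $C$, and those hidden by $O(\cdot)$, depend only on $d$ and $\kappa$, and may change between occurrences. Throughout, $\eta\in[0,\kappa]$, $\omega\in(0,1]$, $\gamma\in[7/8,1)$ and $\Gamma=\ln\frac1{1-\gamma}$. All functions are assumed measurable.

## 3 Problem Formalization

We compare two programs, $f$ and $g$. A run of $f$ makes a random, unobserved *demand* $W_f\in[1,2]^d$, with unknown law and mean $\mu_f$. The same goes for $g$. Demands are independent across runs. We write $S_k$ for the total demand of $k$ runs of a program.

### 3.1 The Measurement Model

A harness may time several runs together. It may also add *padding*: a chosen amount of filler work, such as a spin loop.

**Definition 1 (Workload model).** A *workload* consists of $k_f$ runs of $f$, $k_g$ runs of $g$ and padding $v\in\mathbb R_+^d$. Its *cost* is $\max(1,k_f+k_g+|v|)$. Measurement $i$ proceeds as follows.

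1. Knowing everything that happened in earlier measurements, the environment fixes a *response* $\phi_i\colon\mathbb R_+^d\to\mathbb R_+$.
2. Using its earlier observations and fresh randomness, the design chooses a workload.
3. The demands of the runs are drawn afresh. Let $X_i$ be their sum plus the padding.
4. The design observes $T_i=\phi_i(X_i)$.

The response plays the role of the uncontrolled state. Its evolution is unrestricted.

**Definition 2 (Admissible environment).** A response $\phi$ is *admissible* if

- $0\le\phi(0)\le\kappa$, and $|y|\le\phi(x+y)-\phi(x)\le\kappa|y|$ for all $x,y\ge0$;
- $x\mapsto\phi(x)-p\cdot x$ is $\eta$-Lipschitz for some $p\in\mathbb R^d$, which may depend on $\phi$.

An environment is admissible if all its responses are.

The parameter $\eta$ measures nonlinearity. Additive effects $\phi(x)=x+\varepsilon$ and multiplicative effects $\phi(x)=\varepsilon x$ have $d=1$ and $\eta=0$. At $\eta=\kappa$, the second condition follows from the first.

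For example, let a machine's speed follow any profile with values in $[1/\kappa,1]$ during a measurement. The time it takes to complete $x$ units of work is then admissible with $d=1$ and $\eta=\kappa$. For $d\ge2$, the state can also change the relative prices of resources and move the bottleneck between them.

### 3.2 The Decision Problem

**Definition 3 (Lead).** Program $f$ *leads by* $\omega$ if $p\cdot(\mu_g-\mu_f)\ge\omega$ for all prices $p\in[1,\kappa]^d$.

For $d=1$, this says that $\mu_g-\mu_f\ge\omega$. In general, it covers any patch that saves $\omega$ units of one resource on average and uses no more of the others.

Comparing $x$ and $y$ with their coordinatewise minimum shows that an admissible response satisfies
$$\phi(y)-\phi(x)\ge|(y-x)_+|-\kappa|(x-y)_+|=\min_{p\in[1,\kappa]^d}p\cdot(y-x).$$
Hence, if $f$ leads by $\omega$, then
$$\phi(v+k\mu_g)-\phi(v+k\mu_f)\ge k\omega\qquad\text{for all }k\ge0,\ v\ge0.\tag{1}$$
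By the law of large numbers, the leader therefore has the higher sustained throughput under every admissible response. The order of the mean single-run times does not transfer in this way.

**Example 4 (An expiring boost).** Let $\phi(x)=x+(\kappa-1)(x-\frac32)_+$ in every measurement. Let $W_f$ be uniform on $\{1,2\}$, and let $W_g=\frac32+\omega$. Then $f$ leads by $\omega$, but the mean run times are $\frac32+\frac{\kappa-1}4$ for $f$ and $\frac32+\kappa\omega$ for $g$. For small $\omega$, comparing averages selects $g$ with probability tending to one.

**Definition 5 (Minimax budget).** A design *resolves* $\omega$ if, whenever either program leads by $\omega$ and the environment is admissible, it picks the leader with probability at least $\gamma$. Its *budget* is a bound that its total cost never exceeds. A design is

- *plain* if its workloads have at most one run and no padding;
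- *batched* if they have no padding;
- *padded* if they have at most one run;
- *unrestricted* if it may use any workload.

The *minimax budget* $B$ of a class is the infimum of the budgets of its designs that resolve $\omega$. Designs may depend on $d$, $\kappa$, $\eta$, $\omega$ and $\gamma$.

The simple randomized and blocked designs of Melis (2026) are plain.

## 4 The Price of Nonlinearity

**Theorem 6 (Minimax budgets).** Let $\omega\le c$. For plain designs, $B=\infty$ if $\omega\le c\eta$, and $c\Gamma\omega^{-2}\le B\le C\Gamma\omega^{-2}$ if $\omega\ge2d\eta$. For the other classes,
$$c\,\frac{\Gamma}{\omega^2}\Bigl(1+\frac\eta\omega\Bigr)^{\nu}\le B\le C\,\frac{\Gamma}{\omega^2}\Bigl(1+\frac\eta\omega\Bigr)^{\nu},$$
where $\nu$ is given by the following table.

| | Batched | Padded | Unrestricted |
|---|:-:|:-:|:-:|
| $d=1$ | 1 | 0 | 0 |
| $d\ge2$ | 2 | 3 | 1 |

The lower bounds hold even if the responses are i.i.d.

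The theorem is assembled from the results of Sections 5–7 in Appendix D.

Nonlinearity thus becomes significant when the effect size falls to the order of $\eta$. For fixed $\eta>0$, budgets then grow as $\omega^{-2}$, $\omega^{-3}$, $\omega^{-4}$ or $\omega^{-5}$. Padding is the better tool for one resource, while batching is better for several. Since the upper bounds allow adaptive environments, adaptivity costs only a constant factor.

**Remark 7 (Three causes).** The slower rates need nonlinear responses, random demands and a changing state together. If $\eta=0$ or demands are deterministic, a plain design has budget $C\Gamma\omega^{-2}$ by Proposition 13. If the response never changes, one batch of $C\Gamma\omega^{-2}$ runs per program suffices, by Hoeffding's inequality and (1).

## 5 Deadline Experiments

In this section, $d=1$. The proofs are in Appendix A.

### 5.1 Calibrated Filler

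Fix a deadline. A monotone response determines how much work fits before it, and the room left for padding is that amount minus the program's demand. On this scale, the state acts additively. Uniform padding lets us observe the room as a probability.

**Definition 8 (Deadline design).** Fix a deadline $t$ and a range $L\ge1$. In each measurement, draw a sign $\Lambda_i$ and an independent padding $V_i$ uniform on $[0,L]$. Time this padding together with one run of $f$ if $\Lambda_i=1$, or of $g$ otherwise. Record $Q_i=\Lambda_i$ if $T_i\le t$, and $Q_i=-\Lambda_i$ otherwise.

**Theorem 9 (Reduction to coin flips).** Suppose that every response satisfies
$$\phi(x)\le t\ \text{ for }x\in[1,2],\qquad\phi(x)>t\ \text{ for }x>L+1.\tag{2}$$
Then $Q_1,Q_2,\dots$ are i.i.d. with mean $(\mu_g-\mu_f)/L$.

Condition (2) asks only that bare runs meet the deadline and that the largest workloads miss it. In between, the response need not even be monotone. Admissible responses satisfy (2) with $t=3\kappa$ and $L=3\kappa-1$. By Hoeffding's inequality, a majority vote over $\lceil2L^2\Gamma/\omega^2\rceil$ measurements then resolves $\omega$.

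**Remark 10 (Exact inference).** The average of the $LQ_i$ is unbiased for $\mu_g-\mu_f$, even when unknown additive and multiplicative effects occur together. Moreover, the law of the $Q_i$ involves no nuisance parameter. Binomial confidence intervals, sequential likelihood-ratio tests and Bayesian posteriors based on the $Q_i$ therefore need no model of the environment.

### 5.2 Uncalibrated Filler

Exact amounts of filler work may be unavailable, and (2) may be in doubt. Suppose that padding can only be produced by calling a third program, whose demands are i.i.d. in $[h,2h]$ with an unknown law. Here $h\in(0,1]$ is known, and each call contributes $h$ to the cost. We mix in probes that check the deadline, and we allow the design to abstain.

**Theorem 11 (Decisions under monotonicity).** With such a filler, there is a design with budget $C\Gamma\omega^{-2}(1+h/\omega)$ that has the following properties.

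1. Suppose only that all responses are nondecreasing. If $\mu_f\ge\mu_g$, it picks $f$ with probability at most $1-\gamma$, and symmetrically for $g$.
2. It resolves $\omega$ for every $\eta$.
3. If $h\le\omega/16$, each workload contains at most one run of $f$ or $g$.

For $\eta=\kappa$ and $\omega\le c$, every design that resolves $\omega$ with such a filler needs budget $c\Gamma\omega^{-2}(1+h/\omega)$.

## 6 Averaging Experiments

The remaining upper bounds use ordinary averages, with workloads chosen so that demand fluctuations have little effect on the mean time. The proofs are in Appendix B.

**Definition 12 (Averaging design).** Fix a law for a run count $K\ge1$ and a padding $V$. In each measurement, draw $(K,V)$ and an independent sign $\Lambda_i$. Time $V$ together with $K$ runs of $f$ if $\Lambda_i=1$, or of $g$ otherwise. Pick $f$ if $\sum_i\Lambda_iT_i<0$, and $g$ otherwise. The design's *distortion* is
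$$\beta=\sup\bigl|\mathrm E\,\chi(V+S_K)-\mathrm E\,\chi(V+K\mu)\bigr|,$$
where the supremum is over 1-Lipschitz $\chi$ and the demand laws under consideration, $\mu$ being the mean demand.

**Proposition 13 (Distortion to budget).** Suppose that every workload costs at most $b$ and that $4\eta\beta\le\omega\,\mathrm EK$. Then the averaging design resolves $\omega$ with budget $C\Gamma b^3/(\omega\,\mathrm EK)^2$.

**Proposition 14 (Distortion bounds).** Let $k,m\ge1$ be integers.

1. If $K=k$ and $V=0$, then $\beta\le d\sqrt k/2$.
2. If $d=1$, $K$ is uniform on $\{1,\dots,m\}$ and $V=0$, then $\beta\le5$.
3. If $K=k$ and $V$ is uniform on $[0,m]^d$, then $\beta\le d^2k/(4m)$.

A random batch length smooths the response along the direction of the mean demand, which is the only direction when $d=1$. Padding smooths it in all directions.

## 7 Lower Bounds

The following bounds apply to adaptive designs with arbitrary decision rules. Their proofs, in Appendix C, use only i.i.d. responses.

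**Proposition 15 (Baseline).** For $\omega\le c$, every design that resolves $\omega$ has budget at least $c\Gamma\omega^{-2}$.

**Theorem 16 (One resource).** Let $d=1$, $h\in(0,1]$ and $\omega\le c\eta h$, and restrict padding to multiples of $h$. Every design that resolves $\omega$ has budget at least $c\Gamma\eta h\omega^{-3}$, and no design with at most one run per workload resolves it. For every $d$, no plain design resolves $\omega\le c\eta$.

The proof hides the difference in means in rare jumps of the demand. The response disguises the jumps unless at least three occur in one workload.

**Theorem 17 (Several resources).** Let $d\ge2$ and $\omega\le c\eta$. A design that resolves $\omega$ has budget at least

1. $c\Gamma\eta^2\omega^{-4}$ if it is batched;
2. $c\Gamma\eta^3\omega^{-5}$ if it is padded;
3. $c\Gamma\eta\,\omega^{-3}$ if it is unrestricted.

Here the leader's demand fluctuates between two resources, and the response penalizes imbalance just enough to cancel the lead. A padded design can create imbalance deliberately and detect the fluctuation through the variance of the time. To defeat it, we add noise whose variance decreases with imbalance, so that the second moments cancel too.

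## 8 Further Considerations

### 8.1 Additive Shifts and Bandits

The decision-theoretic formulation and the use of randomization against an adaptive state follow Melis (2026). Adversarial additive shifts are also studied in semiparametric bandits (Krishnamurthy et al., 2018). Kim (2026) and Zierahn et al. (2026) treat best-arm identification under such shifts. These results require mean gaps that do not depend on the state, which nonlinear responses do not provide.

Adversarial best-arm identification (Abbasi-Yadkori et al., 2018) drops that requirement, but it seeks the arm with the best total outcome in the rounds that occurred. In Example 4, that is the program with the lower throughput.

### 8.2 Dithering and Stochastic Dominance

Linearizing a threshold with uniform noise is classical dithering (Roberts, 1962), and a similar integral identity underlies the special regressor of Lewbel (2000). Theorem 9 applies this idea before an unknown, adaptively changing response, with randomization cancelling the unknown threshold.

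Pomatto et al. (2020) show that suitable independent noise turns an ordering of means into stochastic dominance, which monotone maps preserve. This is the closest conceptual precedent for padding that we know. Our padding must be nonnegative and is charged to the budget.

### 8.3 Batching

Harnesses already loop over runs to overcome timer resolution (Chen and Revels, 2016). The tradeoff between batch size and batch count in Section 6 resembles that of nested simulation (Gordy and Juneja, 2010), where the outer nonlinearity is known. Our lower bounds use Le Cam's two-point method with moment matching. What they add is the construction of environments that defeat all available workloads at once.

### 8.4 Scope of the Model

We retain a weak ceteris paribus assumption: the response is fixed before the workload is drawn and depends only on total demand. Filler must therefore consume the same resources as the programs. For batches, the assumption excludes reactions to the batch's composition that are not captured by its total demand. It is more plausible for designs with one run per workload.

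The lower bounds concern one timer reading per response. They do not cover a harness that can take intermediate readings while the response stays fixed. We have not optimized the dependence on $d$ and $\kappa$, nor evaluated the designs on hardware.

## 9 Conclusions

When the environment acts on total demand through admissible responses, additivity is unnecessary for consistent benchmarking. Once the effect size is small relative to the nonlinearity, however, the workloads themselves must change, since no reordering or reanalysis of bare runs suffices. With one resource, random padding recovers the rate of the additive model and yields exact finite-sample inference. With several, a polynomial loss is unavoidable, and combining padding with batching attains the optimum.

## A Proofs for Deadline Experiments

Here and in Appendix B, expectations about one measurement are conditional on the past and on the current response $\phi$. Lemmas 19–21 are in Appendix E.

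**Proof of Theorem 9.** Let $G(x)$ be the indicator of $\phi(x)\le t$. For $w\in[1,2]$, condition (2) gives
$$\int_0^LG(w+v)\,dv=\int_w^{w+L}G=(2-w)+\int_2^{L+1}G.$$
The last integral does not depend on $w$. Thus, the probabilities $\pi_f$ and $\pi_g$ that the padded programs meet the deadline satisfy $\pi_f-\pi_g=(\mu_g-\mu_f)/L$. The conditional mean of $Q_i$ is
$$\tfrac12(2\pi_f-1)-\tfrac12(2\pi_g-1)=(\mu_g-\mu_f)/L.$$
The law of a $\pm1$-valued variable is determined by its mean. So $Q_i$ has the same law given any past, and the sequence is i.i.d. ∎

**Proof of Theorem 11.** Let
$$k=\lceil16h/\omega\rceil,\qquad t=7\kappa k,\qquad M=\lceil3t/h\rceil,\qquad\varepsilon=\frac{k\omega}{96t}=\frac{\omega}{672\kappa}.$$
Each measurement uses one of four workloads, chosen uniformly:

- $k$ runs of $f$ and $J$ filler calls, with $J$ uniform on $\{0,\dots,M-1\}$;
- the same with $g$;
- a short probe of $\lceil2k/h\rceil$ filler calls, which *fails* if $T>t$;
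- a long probe of $\lfloor t/h\rfloor+1$ filler calls, which *fails* if $T\le t$.

The score $A_f$ is $1$ if an $f$-workload meets the deadline, $-1$ if a $g$-workload meets it or a probe fails, and $0$ otherwise. Define $A_g$ symmetrically. After $n=\lceil2\Gamma/\varepsilon^2\rceil$ measurements, pick a program whose average score exceeds $2\varepsilon$, and abstain if there is none. At most one qualifies because $A_f+A_g\le0$. Every workload costs at most $Ck$, which gives the budget. Property 3 follows from the choice of $k$.

The short probe has demand in $[2k,6k]$, and the long one has demand in $(t,3t]$. Call a nondecreasing response *good* if $\phi(2k)\le t<\phi(3t)$. If it is not good, one of the two probes fails whenever it is chosen, so $\mathrm EA_f\le\frac14-\frac14=0$. An admissible response is good and fails neither probe.

For a good response, $\{x:\phi(x)\le t\}$ is an interval that contains $[0,2k]$ and has right endpoint $x^*\le3t$. Let $R_j$ be the partial sums of an infinite sequence of filler demands, and let $\bar h$ be the mean of one call. Let $N$ be the first $j$ for which $S_k+R_j$ lies outside the interval. Then
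$$1\le N\le M,\qquad x^*\le S_k+R_N\le x^*+2h.$$
The deadline is met exactly when $J<N$, which has probability $\mathrm EN/M$. Wald's identity, applied given $S_k$, yields $\bar h\,\mathrm EN=\mathrm ER_N$. Therefore, the two programs' probabilities of meeting the deadline satisfy
$$\bigl|\bar hM(\pi_f-\pi_g)-k(\mu_g-\mu_f)\bigr|\le2h,\qquad\text{where }3t\le\bar hM\le7t.$$

If $\mu_f\ge\mu_g$, a good response gives $\mathrm EA_f\le(\pi_f-\pi_g)/4\le h/(6t)\le\varepsilon$. If $f$ leads by $\omega$, an admissible response gives $\mathrm EA_f\ge(k\omega-2h)/(28t)\ge3\varepsilon$. Lemma 19 now proves properties 1 and 2.

For the last claim, take a filler with constant demand $h$. Apply Theorem 16 if $\omega\le ch$, and Proposition 15 otherwise. ∎

## B Proofs for Averaging Experiments

**Proof of Proposition 13.** By symmetry, let $f$ lead by $\omega$. Write $\phi$ as a linear function plus an $\eta$-Lipschitz one. Replacing $S_K$ by $K\mu$ preserves the mean of the linear part and changes that of the remainder by at most $\eta\beta$. By (1),
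$$\mathrm E[-\Lambda_iT_i]\ge\tfrac12(\omega\,\mathrm EK-2\eta\beta)\ge\tfrac14\omega\,\mathrm EK.$$
Also, $0\le T_i\le3\kappa db$. By Lemma 19, it suffices to make $\lceil288\,\Gamma(\kappa db)^2/(\omega\,\mathrm EK)^2\rceil$ measurements, each of cost at most $b$. ∎

**Proof of Proposition 14.** Every coordinate of a demand has variance at most $1/4$, so $\mathrm E|S_k-k\mu|^2\le d^2k/4$. This proves the first claim.

For the second, let $N(x)=\#\{j\ge1:S_j\le x\}$. The difference in the means of a 1-Lipschitz function is at most the $L^1$ distance between the distribution functions. For $S_K$ and $K\mu$, this distance is
$$\frac1m\int_0^{2m}\bigl|\mathrm E\min(N(x),m)-\min(\lfloor x/\mu\rfloor,m)\bigr|\,dx.$$
Wald's identity gives $x<\mu\,\mathrm E[N(x)+1]\le x+2$, so $|\mathrm EN(x)-\lfloor x/\mu\rfloor|\le2$. Since demands are at least 1,
$$(N(x)-m)_+\le(x-S_m)_+,\qquad(m-N(x))_+\le1+(S_m-x)_+.$$
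The integrand is thus at most $2+\mathrm E(x-S_m)_+$ for $x<m\mu$, and at most $1+\mathrm E(S_m-x)_+$ for $x\ge m\mu$. Its integral is at most $4m+\operatorname{Var}(S_m)/2\le5m$.

For the third, extend $\chi$ to $\mathbb R^d$ by $\chi(x_+)$, and let $\tilde\chi(y)=\mathrm E\chi(y+V)$. The densities of $y+V$ and $y'+V$ are within $2|y-y'|/m$ in $L^1$, and $|\partial_j\chi|\le1$ almost everywhere. Hence, every $\partial_j\tilde\chi$ is $(2/m)$-Lipschitz, and
$$|\tilde\chi(y+u)-\tilde\chi(y)-\nabla\tilde\chi(y)\cdot u|\le|u|^2/m.$$
Set $y=k\mu$ and $u=S_k-k\mu$, and take expectations. ∎

## C Proofs for Lower Bounds

Let $\theta=(\ln\kappa)/4$, and let $Z$ have density proportional to $(\theta^2-t^2)_+^6$. Call $\psi$ *mild* if $0\le\psi(0)\le e^\theta$ and $\psi(x)-|x|$ is Lipschitz with constant $(1-e^{-\theta})\eta/\kappa$. The increments of a mild function along $y\ge0$ lie between $e^{-\theta}|y|$ and $e^\theta|y|$. It follows that
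$$\phi(x)=e^{2\theta+Z}\psi(x)\tag{3}$$
is admissible.

All our environments have the form (3), with $Z$ and any randomness in $\psi$ drawn independently for each measurement. Observing $T$ is then equivalent to observing $Z+\ln\psi(X)$. We set $\eta_0=c_0\eta$, where the constant $c_0$ is small enough that $\eta_0\le1/3$ and the functions constructed below are mild.

Each proof builds two instances with opposite leaders, bounds the Hellinger distance for one workload, and applies Lemma 20. Workloads without runs have the same law in both instances, so we ignore them.

**Proof of Proposition 15.** Let $\psi(x)=|x|$, and give the programs the constant demands $\frac32\mathbf 1$ and $(\frac32+\frac\omega d)\mathbf 1$. Exchanging the programs changes $\ln\psi(X)$ by at most $\omega$. By (7), $H^2\le C\omega^2$. Costs are at least 1, so Lemma 20 applies with $\lambda=C\omega^2$. ∎

### C.1 One Resource

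**Proof of Theorem 16.** Let $u=h/32$, so that all paddings lie in the lattice $8u\mathbb Z$. Choose a lattice point $w\in[\frac54,\frac32]$. Let $p=\omega/(\eta_0u)$, which is at most $1/3$ when $\omega\le c\eta h$.

The instances are indexed by $\tau=\pm\eta_0$. In both, $W_f=w$, while
$$W_g=\begin{cases}w+(2+\tau)u&\text{with probability }p,\\ w-u&\text{with probability }2p,\\ w&\text{otherwise.}\end{cases}$$
Then $\mu_g-\mu_f=\tau up=\pm\omega$. We call the first two outcomes *jumps*.

In units of $u$, the sums of at most two jumps are
$$-2,\quad-1,\quad0,\quad1+\tau,\quad2+\tau,\quad4+2\tau.$$
Let $\psi_\tau$ map these points to $-2,-1,0,1,2,4$ in the same units. Extend it by $\psi_\tau(x+8u)=\psi_\tau(x)+8u$ and linear interpolation. The function $\psi_\tau(x)-x$ vanishes at 0, is $2\eta_0$-Lipschitz and is bounded by $2\eta_0u$. In particular, $\psi_\tau$ is mild.

Consider a workload with $k$ runs of $g$. Couple the instances so that each run has the same type of outcome in both, and let $N\sim\operatorname{Binomial}(k,3p)$ count the jumps.

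- If $N\le2$, then $\psi_\tau(X)$ is identical in the two instances.
- If $N\ge3$, its two values differ by at most $C\eta_0hN$, and both are at least $e^{-\theta}k$.

Convexity of $H^2$ and (7) give
$$H^2\le C\,\frac{\eta_0^2h^2}{k^2}\,\mathrm E[N^2;\,N\ge3].$$
For $N\ge3$, we have $N^2\le\frac32N(N-1)(N-2)$, and the third factorial moment of $N$ is at most $(3pk)^3$. Thus,
$$H^2\le C\eta_0^2h^2p^3k\le\frac{C\omega^3}{\eta h}\,k.$$
Using $N^2\le kN$ instead gives $H^2\le C\omega\le1$. Lemma 20 yields the budget bound.

With at most one run per workload, $N\le1$. The two instances then generate identical laws of observations, so no design resolves $\omega$. For plain designs with general $d$, take $h=1$, multiply the demands by $\mathbf 1$, and use the mild function $d\,\psi_\tau(|x|/d)$. ∎

### C.2 Several Resources without Padding

For $d\ge2$, we use two kinds of program. The *steady* one has demand $(\frac32+\frac\omega d)\mathbf 1$. The *jittery* one has demand $\frac32\mathbf 1+\frac\xi2(e_1-e_2)$, where $\xi$ is a sign and $e_1,e_2$ are coordinate vectors. The jittery program leads by $\omega$.

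The two instances share an environment and differ in which program is jittery. By the triangle inequality, it suffices to compare each workload with its *reference*, in which all runs are steady.

**Proof of Theorem 17, part 1.** Let
$$\psi(x)=|x|+\chi(x_1-x_2),\qquad\chi(z)=\min(\omega z^2,\eta_0^2/\omega).$$
This is mild because $\chi$ is $2\eta_0$-Lipschitz.

Consider $k\ge1$ runs, of which $j$ are jittery, and let $\Sigma$ be the sum of their $j$ signs. The reference value of $\psi$ is $s_0=k(3d/2+\omega)$. The actual value is $s_0(1+R)$, where
$$R=\frac{\chi(\Sigma)-j\omega}{s_0}\ge-\frac12.$$
Khintchine's inequality $\|\Sigma\|_{12}\le C\sqrt j$ gives $\|R\|_6\le C\omega$. Moreover, $\mathrm E\,\omega\Sigma^2=j\omega$ and $0\le\omega z^2-\chi(z)\le\omega^2|z|^3/\eta_0$. Hence,
$$|\mathrm ER|\le C\omega^2\sqrt k/\eta_0.$$

The change in $\ln\psi$ is $D=\ln(1+R)$, which satisfies $|D|\le2|R|$ and $|D-R|\le R^2$. By (7), we obtain both $H\le C\omega$ and $H^2\le C\omega^4k/\eta^2$. Lemma 20 completes the proof. ∎

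### C.3 Several Resources with Padding

We keep the same programs and use the coordinates $s=1+|x|$ and $z=x_1-x_2$. They satisfy $s\ge1$ and $|z|\le s$. Let $m=\eta_0/\omega\ge1$. Fix a smooth cutoff $\chi\colon[0,\infty)\to[0,1]$ that equals 1 on $[0,2]$ and 0 on $[3,\infty)$. Define
$$a(s,z)=\chi\Bigl(\frac sm\Bigr)\Bigl(\frac{\omega z^2}s-\frac{\omega^2(z^4+2z^2)}{6s^2}\Bigr),$$
$$\sigma(s,z)=\chi\Bigl(\frac sm\Bigr)\,\frac\omega s\sqrt{s^4-\tfrac23(z^4-z^2)}.$$
In each measurement, the environment draws a sign $\zeta$ and uses
$$\psi=s\exp(a+\zeta\sigma).$$

Both $a$ and $\sigma$ vanish for $s\ge3m$, while $\omega s\le1$ for $s\le3m$. The radicand lies in $[s^4/3,2s^4]$, and its partial derivatives of order $j\le2$ are $O(s^{4-j})$. Those of $\chi(s/m)$ are $O(s^{-j})$. Therefore, all partial derivatives of order $j\le2$ satisfy
$$|\partial^ja|+|\partial^j\sigma|\le C\omega s^{1-j}.\tag{4}$$
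It follows that $a$, $\sigma$, $s\nabla a$ and $s\nabla\sigma$ are all $O(\eta_0)$. Thus, $\psi(0)=1+O(\eta_0)$ and $\partial\psi/\partial x_i=1+O(\eta_0)$. For small $c_0$, the function $\psi$ is mild and $\sigma\le\theta/2$.

**Lemma 18 (Replacing one run).** Fix the demand $x_0\ge0$ of the rest of a workload, and let $(s,z)$ be the coordinates of $x_0+\frac32\mathbf 1$. The times obtained by adding one steady run or one jittery run satisfy
$$H\le C\omega\min(s/m^2,\,1/s).$$

*Proof.* The steady run leads to $(s+\omega,z)$, and the jittery run to $(s,z+\xi)$. Let $\ell=\ln s+a$, and set
$$\sigma_0=\sigma(s+\omega,z),\qquad Y=\zeta\sigma_0,$$
$$D=\ell(s,z+\xi)-\ell(s+\omega,z)+\zeta\bigl(\sigma(s,z+\xi)-\sigma_0\bigr).$$
Up to a common shift, the two log times are $Z+Y$ and $Z+Y+D$.

If $s\ge3m$, then $Y=0$ and $D=-\ln(1+\omega/s)$. So $H\le C\omega/s$ by (7).

Now let $s<3m$. By (4), Taylor's theorem and $\mathrm E\xi=0$,
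$$|D|\le C\omega,\qquad|\mathrm E[D\mid\zeta]|\le C(\omega/s+\omega^2)\le C\omega/s,\qquad\sigma_0\le C\omega s.$$
Lemma 21 therefore gives
$$H\le C\bigl(|\mathrm ED|+|\mathrm E[2YD+D^2]|+\omega^3s\bigr).\tag{5}$$
The first term is $O(\omega/s)$ and the second is $O(\omega^2)$. Since $\omega s\le1$, we again have $H\le C\omega/s$. This proves the lemma for $s\ge m$.

For $s<m$, the cutoff equals 1 at all the points involved. We show that the first two terms in (5) are then $O(\omega^3s)$, which suffices because $\omega^2\le m^{-2}$. Write
$$\mathcal DF=\mathrm EF(s,z+\xi)-F(s,z),$$
so that $\mathcal Dz^2=1$ and $\mathcal Dz^4=6z^2+1$.

*First moment.* Direct calculation gives
$$\mathcal D\ell=\frac\omega s-\frac{\omega^2(z^2+\frac12)}{s^2},$$
$$\ell(s+\omega,z)-\ell(s,z)=\frac\omega s-\frac{\omega^2}{2s^2}-\frac{\omega^2z^2}{s^2}+O(\omega^3s).$$
Their difference is $\mathrm ED$, which is therefore $O(\omega^3s)$.

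*Second moment.* Since $\zeta$ is centred and independent of $\xi$,
$$\mathrm E[2YD+D^2]=\mathrm E\bigl(\ell(s,z+\xi)-\ell(s+\omega,z)\bigr)^2+\mathcal D(\sigma^2)+\sigma(s,z)^2-\sigma_0^2.\tag{6}$$
The expression inside the first square equals
$$\mathrm ED+\frac\xi2\bigl(\ell(s,z+1)-\ell(s,z-1)\bigr)=\mathrm ED+\xi\Bigl(\frac{2\omega z}s+O(\omega^2s)\Bigr).$$
Its mean square is $4\omega^2z^2/s^2+O(\omega^3s)$. On the other hand, $\sigma^2=\omega^2s^2-\frac23\omega^2(z^4-z^2)/s^2$, so
$$\mathcal D(\sigma^2)=-\frac{4\omega^2z^2}{s^2},\qquad\sigma(s,z)^2-\sigma_0^2=O(\omega^3s).$$
The leading terms in (6) cancel, leaving $O(\omega^3s)$. ∎

**Proof of Theorem 17, parts 2 and 3.** Consider a workload of cost $b$ with $j$ jittery runs. Replace these by steady runs one at a time. At each step, condition on the other demands, and note that $b\le s\le3db$. Lemma 18, convexity of $H^2$ and the triangle inequality bound the distance to the reference by
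$$H\le Cj\omega\min(b/m^2,\,1/b).$$
In particular, $H\le C\omega$. For padded designs, $j\le1$, and
$$H^2\le C\omega^2\min(b^2/m^4,\,b^{-2})\le C\omega^2b/m^3.$$
For unrestricted designs, $j\le b$, and
$$H^2\le C\omega^2\min(b^4/m^4,\,1)\le C\omega^2b/m.$$
Lemma 20, with $m=c_0\eta/\omega$, gives both bounds. ∎

## D Proof of the Minimax Budgets

**Proof of Theorem 6.** For padded and unrestricted designs with $d=1$, the upper bound follows from Theorem 9. The other upper bounds follow from Propositions 13 and 14 with these choices, each of which satisfies $4\eta\beta\le\omega\,\mathrm EK$.

- *Batched, any $d$.* Use part 1 with $k=\max(1,\lceil(2d\eta/\omega)^2\rceil)$. The budget is $C\Gamma k\omega^{-2}$. If $\omega\ge2d\eta$, this design is plain.
- *Batched, $d=1$.* Use part 2 with $m=\lceil1+40\eta/\omega\rceil$. The budget is $C\Gamma m\omega^{-2}$.
- *Padded.* Use part 3 with $m=\lceil1+d^2\eta/\omega\rceil$ and $k=1$. The budget is $C\Gamma m^3\omega^{-2}$.
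- *Unrestricted.* Use part 3 with the same $m$ and $k=m$. The budget is $C\Gamma m\omega^{-2}$.

Proposition 15 gives the lower bounds when $\nu=0$ or $\omega>c\eta$. The remaining lower bounds, and the impossibility for plain designs, are Theorem 16 with $h=1$ and Theorem 17. ∎

## E Mathematical Preliminaries

We use the following standard martingale form of the inequality of Hoeffding (1963).

**Lemma 19 (Azuma–Hoeffding).** Let $A_1,\dots,A_n\in[-M,M]$ be adapted to a filtration $(\mathcal F_i)$. For $\varepsilon>0$,
$$P\Bigl(\sum_i\bigl(A_i-\mathrm E[A_i\mid\mathcal F_{i-1}]\bigr)\ge n\varepsilon\Bigr)\le e^{-n\varepsilon^2/(2M^2)},$$
and likewise for the lower tail.

**Lemma 20 (Two instances).** Consider two instances with i.i.d. admissible responses, where $f$ leads by $\omega$ in one and $g$ in the other. Suppose that, for every available workload, the two laws of $T$ satisfy $H^2\le\min(1,\lambda b)$, where $b$ is its cost. Then any design that resolves $\omega$ has budget at least $\Gamma/(6\lambda)$.

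*Proof.* The affinity $\int\sqrt{p_0p_1}$ of one measurement is $1-H^2/2\ge e^{-\lambda b}$. Fix the design's random choices. Its number of measurements is bounded because each costs at least 1.

By backward induction, the laws of the remaining observations have affinity at least $e^{-\lambda B'}$ whenever budget $B'$ remains. Indeed, a measurement of cost $b$ contributes a factor of at least $e^{-\lambda b}$, and every continuation contributes at least $e^{-\lambda(B'-b)}$. Averaging over the random choices, a design with budget $B_0$ has transcripts with affinity at least $e^{-\lambda B_0}$.

Apply Cauchy–Schwarz on the event that $f$ is picked and on its complement. This bounds the affinity by $2\sqrt{1-\gamma}$. Hence, $2\lambda B_0\ge\Gamma-\ln4\ge\Gamma/3$. ∎

**Lemma 21 (Moments to Hellinger distance).** Let $Z$ be as in Appendix C and independent of $(Y,D)$. Suppose that $Y$ is uniform on $\{-\sigma_0,\sigma_0\}$, where $0\le\sigma_0\le\theta/2$, and that $\rho=\|D\|_6<\infty$. Then $H(Z+Y+D,\,Z+Y)\le Cu$, where
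$$u=|\mathrm ED|+|\mathrm E[2YD+D^2]|+\sigma_0^2\,\mathrm E\bigl|\mathrm E[D\mid Y]\bigr|+\sigma_0\rho^2+\rho^3.$$
In particular, for any constant $y$,
$$H(Z+D,Z)\le C\bigl(|\mathrm ED|+\|D\|_6^2\bigr),\qquad H(Z+y,Z)\le C|y|.\tag{7}$$

*Proof.* Let $r(t)=(\theta^2-t^2)_+$, and let $q\propto r^6$ be the density of $Z$. The function $r$ is Lipschitz, and $|q^{(j)}|\le Cr^3$ for $j=1,2,3$.

Fix $t$, and let $\bar r=\max(r(t-\sigma_0),r(t+\sigma_0))$. On $[t-\sigma_0,t+\sigma_0]$, we have $r\le\frac43\bar r$. Indeed, either $r$ is monotone there, or the interval contains 0 and has an endpoint within $\theta/2$ of it. Consequently,
$$|q^{(j)}(t-y)|\le C(\bar r^3+e^3)\qquad\text{for any }e\ge0,\ |y|\le\sigma_0+e,\ j=1,2,3.$$

Write $q(t-y)=q(t)-q'(t)y+\frac12q''(t)y^2+R(y)$. Then $|R'(Y)|\le C\sigma_0^2\bar r^3$, and
$$|R(Y+D)-R(Y)-R'(Y)D|\le CD^2(\sigma_0+|D|)(\bar r^3+|D|^3).$$
Let $p_1$ and $p_0$ be the densities of $Z+Y+D$ and $Z+Y$ at $t$. We have
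$$p_1-p_0=-q'(t)\,\mathrm ED+\tfrac12q''(t)\,\mathrm E[2YD+D^2]+\mathrm E[R(Y+D)-R(Y)].$$
Conditioning on $Y$ in the term $R'(Y)D$, we obtain
$$|p_1-p_0|\le C(\bar r^3u+\sigma_0\rho^5+\rho^6)\le C(u\sqrt{p_0}+u^2),$$
where the last step uses $p_0\ge c\bar r^6$.

If $\sqrt{p_0}>u$, bound $|\sqrt{p_1}-\sqrt{p_0}|$ by $|p_1-p_0|/\sqrt{p_0}$. Otherwise, bound it by $\sqrt{|p_1-p_0|}$. In both cases, it is at most $Cu$, so the interval $|t|\le2\theta$ contributes at most $Cu^2$ to $H^2$. Outside this interval, $p_0=0$, and $p_1$ has mass at most $P(|D|>\theta/2)\le C\rho^6\le Cu^2$. This proves the main claim.

For (7), set $\sigma_0=0$. If $\rho\le1$, then $u\le|\mathrm ED|+2\rho^2$, which gives both inequalities. If $\rho>1$, they follow from $H\le\sqrt2$. ∎
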